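# THE PRICE OF COHERENCE IN COUNT-BASED MINIMAX PREDICTION OF A SAMPLE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1.** Two independent random samples, $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, come from the same unknown distribution function $F$. The first is observed, and the sample distribution function of the second is to be predicted under integrated squared error. Trybuła [12] found the minimax predictor. His least favourable priors change with $m$, so a statistician who follows this solution has to replace the prior after every observation. We ask how far the solution can be strengthened by requiring one prior for all $m$.

We consider predictors which, like Trybuła's, use at each point $t$ only the number of observations not exceeding $t$, and are nondecreasing in this count. We require successive predictions to be coherent in the martingale sense. For this class we obtain two sharp answers.

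For fixed $n\ge2$ we determine the best asymptotic coefficient of $1/(4m)$ in the maximum risk (Theorem 3). It is attained by a prior for $p=F(t)$ with density proportional to $|p-\frac12|^{a-1}$, and it is strictly greater than the minimax coefficient $(1-n^{-1/2})^2$. For large $n$ it equals $1-z_0^2/n+O(n^{-2})$, where $z_0^2=3.416\ldots$

If $m/n$ stays bounded, the minimax predictor lowers the maximum risk of the observed sample distribution function by an amount of order $m^{-3/2}$. For a positive nonincreasing sequence $(c_m)$, predictors of our class can lower it by $c_m/(4m)$ for all large $m$ if and only if $\sum c_m^{3/2}<\infty$ (Theorems 4 and 5). The critical order thus falls from $m^{-3/2}$ to $m^{-5/3}$.

**2.** Let $\hat F$ be the sample distribution function of $Y_1,\dots,Y_n$. The loss of a predictor $\Phi_m$ is $\int(\hat F-\Phi_m)^2dW$, where the finite Borel measure $W$ is normalized to have mass 1. The risk is

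$$R_{m,n}(F,\Phi_m)=\int\Big[\mathrm E_F\big(\Phi_m(t)-F(t)\big)^2+\frac{F(t)(1-F(t))}{n}\Big]dW(t).\tag{1}$$

We admit $n=\infty$, which corresponds to estimation of $F$. Define the *gain* $G_{m,n}$ of $\Phi_m$ by

$$\sup_FR_{m,n}(F,\Phi_m)=\frac1{4n}+\frac{1-G_{m,n}}{4m}.\tag{2}$$

The sample distribution function of $X_1,\dots,X_m$ has gain 0.

Put $T_m(t)=\sum_{i\le m}(2\cdot1_{\{X_i\le t\}}-1)$. This statistic takes values in $L_m=\{-m,-m+2,\dots,m\}$. By Theorem 3 of [12] (and by [11] for $n=\infty$), the predictor $\frac12(1+\beta T_m(t)/m)$ is minimax, where $\beta\in[0,1)$ solves $\beta^2/m+1/n=(1-\beta)^2$. Its gain is $G^*_{m,n}=1-\beta^2$. Hence

$$\lim_{m\to\infty}(1-G^*_{m,n})=(1-n^{-1/2})^2,\qquad G^*_{m,n}\sim2\sqrt{1/m+1/n}\quad(m,n\to\infty).\tag{3}$$

We call a sequence $(\Phi_m)$ *count-based* if

$$\Phi_m(t)=\tfrac12\big[1+d_m(t,T_m(t))\big],\tag{4}$$

where $d_m(t,s)\in[-1,1]$ is Borel in $t$ and nondecreasing in $s\in L_m$. We call it *coherent* if, for all $t$, $m\ge2$ and $s\in L_{m-1}$,

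$$d=\frac{1+d}2\,d^++\frac{1-d}2\,d^-,\qquad\text{where } d=d_{m-1}(t,s),\quad d^\pm=d_m(t,s\pm1).\tag{5}$$

This says that the present prediction is the mean of the next one, the mean being computed from the present prediction.

The main examples are posterior means. Write $\theta=2p-1$, and let

$$\nu_{m,s}(\theta)\propto(1+\theta)^{(m+s)/2}(1-\theta)^{(m-s)/2}\tag{6}$$

be the likelihood, normalized to a probability density on $[-1,1]$. Take priors $\pi_t$ which depend measurably on $t$, do not depend on $m$, and are not concentrated on $\{-1,1\}$. Then

$$d_m(t,s)=\int\theta\,\nu_{m,s}\,d\pi_t\Big/\int\nu_{m,s}\,d\pi_t$$

is nondecreasing in $s$ by monotone likelihood ratio, and satisfies (5). The Bayes rules for a fixed Dirichlet process [5] and the sample distribution functions also form coherent count-based sequences.

With $\Delta=(d^+-d^-)/2\ge0$, equation (5) reads $d=(d^++d^-)/2+d\Delta$. Substituting this expression for $d$ into the last term, we get

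$$d=\frac{d^++d^-}2+\frac{(d^+)^2-(d^-)^2}4+d\Delta^2.\tag{7}$$

Let $T_m$ be a sum of $m$ independent signs with mean $\theta$. Let $\mathrm E_\theta$ denote expectation over these signs and an independent $t$ with distribution $W$, and put

$$r_m(\theta)=\mathrm E_\theta\big(d_m(t,T_m)-\theta\big)^2 .$$

In (1) take $F$ with masses $(1+\theta)/2$ at $-k$ and $(1-\theta)/2$ at $k$, and let $k\to\infty$. This gives

$$1-G_{m,n}\ge\sup_{|\theta|\le1}\big[mr_m(\theta)-m\theta^2/n\big].\tag{8}$$

By (1), equality holds if $d_m$ does not depend on $t$. Below, $C$ denotes constants which may change from line to line.

**3.** We first compute the risk of the predictors which will prove optimal for fixed $n$. Let $\varphi$ be the standard normal density, and write $\langle h\rangle_z=\int h(x)\varphi(x-z)\,dx$. Note that $z\langle h\rangle_z\ge0$ if $h$ is odd and nonnegative on $[0,\infty)$.

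For $a>0$ put

$$H_a(x)=\int e^{xy-y^2/2}|y|^{a-1}dy,\qquad\delta_a=H_a'/H_a,$$

and put $\delta_0=0$. The function $\delta_a$ is odd and nondecreasing. Integration by parts gives $H_a''-xH_a'=aH_a$, so

$$\delta_a'+\delta_a^2-x\delta_a=a,\qquad\delta_a(0)=0.\tag{9}$$

Hence $|\delta_a(x)|\le|x|+\sqrt a$, and $\delta_a(x)$ is continuous in $a\ge0$. By (9) and the identity $\langle h'\rangle_z=\langle(x-z)h\rangle_z$, we have

$$\varrho_a(z):=\big\langle(\delta_a-z)^2\big\rangle_z=a+z^2-z\langle\delta_a\rangle_z .\tag{10}$$

This function is continuous in $(a,z)$.

THEOREM 1. *Let $0<a\le1$ and $n<\infty$. If $d_m$ is the posterior mean for the prior density $\frac a2|\theta|^{a-1}$ on $[-1,1]$, then*

$$\lim_{m\to\infty}(1-G_{m,n})=\sup_z\big[\varrho_a(z)-z^2/n\big].$$

Proof. The density $\nu=\nu_{m,s}$ is unimodal with mode $\mu=s/m$. It has mean $s/(m+2)$ and variance at most $1/m$, so $\int|\theta-\mu|\nu\,d\theta\le\sigma:=2m^{-1/2}$. By unimodality,

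$$|\theta-\mu|\,\nu(\theta)\le1,\qquad(\theta-\mu)^2\nu(\theta)\le2\sigma .$$

Put $\tau=|\mu|+\sigma$. Using the first inequality if $|\mu|\le\sigma$ and the second otherwise, we find $|\theta-\mu|\nu(\theta)\le8\sigma/\tau$ for $|\theta|<\tau/4$. Splitting the integral at $|\theta|=\tau/4$ gives

$$\int|\theta-\mu|\,|\theta|^{a-1}\nu\,d\theta\le C\sigma\tau^{a-1}.$$

Jensen's inequality gives $\int|\theta|^{a-1}\nu\,d\theta\ge\tau^{a-1}$. Therefore

$$|d_m(s)-s/m|\le Cm^{-1/2}\qquad(s\in L_m).\tag{11}$$

Let $x_m=s_m/\sqrt m\to x$. The ratio $\nu_{m,s_m}(y/\sqrt m)/\nu_{m,s_m}(s_m/m)$ tends to $e^{-(y-x)^2/2}$, and by Pinsker's inequality it is at most $e^{-(y-x_m)^2/2}$. Dominated convergence yields $\sqrt m\,d_m(s_m)\to\delta_a(x)$.

The central limit theorem, with uniform integrability supplied by (11), now gives $mr_m(z_m/\sqrt m)\to\varrho_a(z)$ whenever $z_m\to z$. By (11), $mr_m(\theta)$ is uniformly bounded. Thus only bounded values of $\theta\sqrt m$ matter in (8), and the theorem follows. ∎

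**4.** We now show that, near $p=\frac12$, the functions $\varrho_a$ bound the risk of every coherent count-based sequence. The bound holds even after averaging over sample sizes. Write

$$\Lambda_M(x_m)=\sum_{m\le M}\frac{x_m}m\Big/\sum_{m\le M}\frac1m ,$$

where finitely many undefined terms may be replaced by 0.

THEOREM 2. *For every coherent count-based sequence with $\sup_mmr_m(0)<\infty$ there is an $a\ge0$ such that, for all real $z$,*

$$\limsup_{M\to\infty}\Lambda_M\Big(\frac m2\big[r_m(z/\sqrt m)+r_m(-z/\sqrt m)\big]\Big)\ge\varrho_a(z).$$

Proof. (i) Put $u_m(t,x)=\sqrt m\,d_m(t,s)$ if $s-1\le x\sqrt m<s+1$ with $s\in L_m$, and $u_m=0$ elsewhere. Let $U_m(t,K)=\sup_{|x|\le K}|u_m(t,x)|$. For large $m$, monotonicity gives $U_m(t,K)^2\le\int_{|x|\le K+1}u_m^2\,dx$. The hypothesis and the local limit theorem therefore imply

$$\sup_m\int U_m(t,K)^2\,dW(t)<\infty\qquad\text{for each }K.\tag{12}$$

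Consequently $\sum_kU_{k^2}(t,K)^2/k^2<\infty$ for $W$-almost all $t$.

Let $(k-1)^2<m\le k^2$ and $j=k^2-m$. By (5) and monotonicity, $d_m(t,s)$ lies between $d_{k^2}(t,s-j)$ and $d_{k^2}(t,s+j)$. Hence, almost everywhere,

$$U_m(t,K)/\sqrt m\le U_{k^2}(t,K+2)/k\to0 .$$

Fix $0<\eta<\frac12$. By Egorov's theorem there is a set $A$ with $W(A)\ge1-\eta$ on which this convergence is uniform for each $K$. Let $W_A=W(\cdot\mid A)$, and put

$$\bar u_m(x)=\int u_m\,dW_A,\qquad\bar v_m(x)=\int u_m^2\,dW_A .$$

By (12), along a subsequence of the integers $M$, the functions $\Lambda_M(\bar u_m)$ and $\Lambda_M(\bar v_m)$ converge weak-star in $L^\infty$ on every bounded interval. Denote the limits by $u$ and $v$. Then $u$ is nondecreasing. Also $v\ge u^2$ a.e., since the inequalities $\bar v_m-2c\bar u_m+c^2\ge0$, for rational $c$, pass to the limit.

(ii) Let $\psi$ be smooth with compact support. By (12), the numbers

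$$Z_m=\int\sum_{s\in L_m}\psi(s/\sqrt m)\,d_m(t,s)\,dW_A(t)$$

are bounded. Multiply (7) by $\psi(s/\sqrt{m-1})$, sum over $s\in L_{m-1}$, and integrate with respect to $W_A$.

The differences $\Delta$ are nonnegative and telescope. So, for a suitable $K$, the last term of (7) contributes in absolute value at most

$$Cm^{-3/2}\int U_m(t,K)^3dW_A=o(1/m),$$

by (12) and the choice of $A$. In the other terms, with $x=s/\sqrt m$, Taylor's formula shows that the coefficients of $d_m(t,s)$ and $d_m(t,s)^2$ are, respectively,

$$\psi(x)+\frac{x\psi'(x)+\psi''(x)}{2m}+O(m^{-3/2}),\qquad-\frac{\psi'(x)}{2\sqrt m}+O(m^{-1}).$$

Both vanish outside a fixed bounded range of $x$. Thus

$$Z_{m-1}-Z_m=\frac1{4m}\int\big[\bar u_m(x\psi'+\psi'')-\bar v_m\psi'\big]dx+o(1/m).$$

Sum over $m\le M$, divide by $\sum_{m\le M}1/m$, and pass to the limit. We obtain $\int[u(x\psi'+\psi'')-v\psi']\,dx=0$ for all $\psi$. Hence $u$ has a locally Lipschitz version and, for some constant $a$,

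$$u'+v-xu=a\qquad\text{a.e.}\tag{13}$$

(iii) Apply the local limit theorem on $|x|\le K$ and then let $K\to\infty$. Since the loss is nonnegative, along our subsequence

$$\liminf\Lambda_M\big(mr_m(z/\sqrt m)\big)\ge(1-\eta)\big\langle v-2zu+z^2\big\rangle_z .\tag{14}$$

Averaging (14) over $\pm z$ replaces $u$ by its odd part and $v$ by its even part. This preserves (13), the monotonicity of $u$, and the inequality $v\ge u^2$. From now on we take $u$ odd and $v$ even.

By (14) with $z=0$, both $\varphi v$ and $\varphi u$ are integrable. By (13), $(\varphi u)'=\varphi(a-v)$. Therefore

$$0\le a=\langle v\rangle_0\le2\sup_mmr_m(0).$$

Subtracting (9) from (13) and using $v\ge u^2$, we get

$$(u-\delta_a)'\le(x-u-\delta_a)(u-\delta_a),\qquad u(0)=\delta_a(0)=0 .$$

Hence $0\le u\le\delta_a$ on $[0,\infty)$. In particular $u$ grows at most linearly, and the computation leading to (10) applies to (13). It gives

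$$\big\langle v-2zu+z^2\big\rangle_z=a+z^2-z\langle u\rangle_z\ge a+z^2-z\langle\delta_a\rangle_z=\varrho_a(z).$$

This proves the assertion with the factor $1-\eta$ and with $a=a(\eta)$. The numbers $a(\eta)$ are bounded, so we may let $\eta\to0$ along a sequence on which they converge. ∎

**5.** We can now solve the problem for fixed $n$. Put

$$\kappa_n=\min_{a\ge0}\,\sup_z\big[\varrho_a(z)-z^2/n\big].\tag{15}$$

The minimum exists because the supremum is lower semicontinuous in $a$ and is at least $\varrho_a(0)=a$.

Let $D(y)=e^{-y^2}\int_0^ye^{x^2}dx$ be Dawson's integral, let $y_0=0.9241\ldots$ be its point of maximum, and put $z_0=2y_0$. Since $D'=1-2yD$, we have $\max D=1/z_0$.

THEOREM 3. *Let $2\le n<\infty$. Every coherent count-based sequence satisfies*

$$\limsup_{m\to\infty}\,4m\Big[\sup_FR_{m,n}(F,\Phi_m)-\frac1{4n}\Big]\ge\kappa_n .$$

*Every $a$ minimizing (15) lies in $(0,1)$, and for the corresponding predictors of Theorem 1 the expression on the left converges to $\kappa_n$. Moreover,*

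$$(1-n^{-1/2})^2<\kappa_n<1,\qquad1-\frac{z_0^2}n\le\kappa_n\le1-\frac{z_0^2}n+O(n^{-2}).\tag{16}$$

Proof. If the upper limit is finite, then $mr_m(0)$ is bounded by (8). The first assertion then follows from (8) and Theorem 2.

To prove (16), put $\gamma=1-a$ and $g(x)=x-\delta_a(x)$. By (9), $g'+xg=\gamma+g^2$, so

$$g(x)=\gamma q(x)+e^{-x^2/2}\int_0^xe^{y^2/2}g(y)^2dy,$$

where

$$q(x)=e^{-x^2/2}\int_0^xe^{y^2/2}dy=\int_0^\infty e^{-y^2/2}\sin xy\,dy .$$

On $[0,\infty)$ we have $0\le q<4/3$ and $g\ge\gamma q$. If $0<\gamma\le1/8$, then $g\le(\gamma+4\gamma^2)q<2\gamma$ on every interval $[0,x]$ on which $g\le2\gamma$. By continuity this bound holds on all of $[0,\infty)$.

The second formula for $q$ gives $\langle q\rangle_z=D(z/2)$. By (10), $\varrho_a(z)=1-\gamma+z\langle g\rangle_z$. Put $f(z)=1-zD(z/2)$, a bounded function. We obtain

$$\varrho_a(z)\ge1-\gamma f(z)\quad(a\ge0),\qquad\varrho_a(z)\le1-\gamma f(z)+C\gamma^2\quad(0<\gamma\le\tfrac18).\tag{17}$$

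Since $f(z_0)=0$, we have $\varrho_a(z_0)\ge1$ for every $a$. Thus $\kappa_n\ge1-z_0^2/n$. On the other hand, $f(z)\ge1-|z|/z_0$, so the choice $\gamma=2z_0^2/n$ gives

$$\gamma f(z)+\frac{z^2}n\ge\frac{z_0^2+(|z|-z_0)^2}n\ge\frac{z_0^2}n .$$

With (17), this proves the last inequality in (16). As $\kappa_n$ is nondecreasing in $n$, it also shows that $\kappa_n<1$ for all $n$.

A minimizing $a$ is therefore less than 1. It is positive, because $\varrho_0(z)=z^2$ makes the supremum in (15) infinite. Hence Theorem 1 applies to it.

Finally, let $z$ be normal with mean 0 and variance $\sqrt n-1$, let $x$ given $z$ be $N(z,1)$, and put $\beta=1-n^{-1/2}$. The unique Bayes estimate of $z$ is $\beta x$, and its Bayes risk is $\beta$. Since $0<\beta<1$, the function $\beta x$ solves (9) for no $a$. So the mean of $\varrho_a(z)-z^2/n$ is strictly greater than $\beta-(\sqrt n-1)/n=\beta^2$. Taking a minimizing $a$ gives $\kappa_n>\beta^2$. ∎

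**6.** When $n$ grows with $m$, the minimax gain tends to zero, and the question becomes one of rates. We begin again with a construction.

THEOREM 4. *Let $(c_m)$ be positive and nonincreasing, with $\sum c_m^{3/2}<\infty$. There is a prior on $[-1,1]$ whose posterior means give $G_{m,n}\ge c_m$ for all large $m$ and all $1\le n\le\infty$.*

Proof. By the case of equality in (8), it suffices to show that $mr_m(\theta)\le1-c_m$ for all $\theta$ and all large $m$. Adding $m^{-3/4}$ to $c_m$, we may assume that $c_m\ge m^{-3/4}$. Put

$$w_j=3\sqrt{c_j},\qquad[y]_w=\max(-w,\min(y,w)),\qquad h(y)=2\sum_{j\ge1}c_j[y]_{w_j}.$$

The function $h$ is continuous, odd and nondecreasing, and $|h|\le6\sum c_j^{3/2}$. Take the prior with density proportional to

$$\exp\Big(-\int_0^\theta\frac{h(y)}{1-y^2}\,dy\Big).$$

The posterior density $p$, given $T_m=s$, is bounded and satisfies

$$\big((1-y^2)p(y)\big)'=\big(s-(m+2)y-h(y)\big)p(y).$$

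Integration gives $d_m(s)=(s-\bar h(s))/(m+2)$, where $\bar h(s)$ is the posterior mean of $h$. Integration against $y-d_m(s)$ shows that the posterior variance is at most $1/(m+2)$, since $y$ and $h(y)$ have nonnegative covariance. Squaring the relation $(m+2)(d_m-\theta)=(T_m-m\theta)-(\bar h+2\theta)$, we get

$$mr_m(\theta)\le1-\theta^2-\frac2m\,\mathrm{Cov}_\theta(T_m,\bar h)+\frac Cm .\tag{18}$$

The posterior mean of a nondecreasing function is nondecreasing in $s$. Thus the covariance in (18) is nonnegative. This settles the case $|\theta|>w_m/2$, in which $\theta^2>2c_m$.

Now let $w=w_m$ and $|\theta|\le w/2$. Let $\tilde d(s)$ be the posterior mean of $[y]_w$. Since $h(y)-2mc_m[y]_w$ is nondecreasing,

$$\mathrm{Cov}_\theta(T_m,\bar h)\ge2mc_m\,\mathrm{Cov}_\theta(T_m,\tilde d).$$

The inequality $|y-[y]_w|\le(y-\theta)^2/(2w)$ gives

$$|d_m-\tilde d|\le\frac{m^{-1}+(d_m-\theta)^2}{2w},$$

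and hence $|\mathrm{Cov}_\theta(T_m,d_m-\tilde d)|\le C/(w\sqrt m)\to0$. Since $\bar h$ is bounded and $w\to0$, we also have $\mathrm{Cov}_\theta(T_m,d_m)\to1$, uniformly for $|\theta|\le w/2$. Therefore $\mathrm{Cov}_\theta(T_m,\bar h)\ge mc_m$ for large $m$, and (18) completes the proof. ∎

**7.** The series condition cannot be weakened.

THEOREM 5. *Let $m/n_m$ be bounded, the value $n_m=\infty$ being allowed. If a coherent count-based sequence has $G_m:=G_{m,n_m}\ge0$ for all $m\ge m_0$, then*

$$\sum_{m\ge m_0}G_m^{3/2}<\infty .$$

*Consequently, for a positive nonincreasing sequence $(c_m)$, a coherent count-based sequence with $G_m\ge c_m$ for all large $m$ exists if and only if $\sum c_m^{3/2}<\infty$.*

The idea is that a gain $G_m$ forces the bias to decrease in $\theta$ over a range of length about $\sqrt{G_m}$. Coherence keeps $m$ times the bias almost unchanged as $m$ grows. The decreases required at different scales therefore add up, and we shall show that their total is finite.

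Assume the hypotheses of Theorem 5, with $m/n_m\le K$, and let $m$ be large. Put

$$g_m(t,s)=d_m(t,s)-\frac sm,\qquad b_m(\theta)=\mathrm E_\theta g_m,\qquad Q_m(\theta)=\mathrm E_\theta g_m^2,\qquad y_m=-(m+1)b_m .$$

Since $\mathrm{Cov}_\theta(T_m,g_m)=(1-\theta^2)b_m'$, we have

$$mr_m=(1-\theta^2)(1+2b_m')+mQ_m .$$

By (8), $P_m(\theta):=1+K\theta^2-mr_m(\theta)\ge G_m\ge0$. Define

$$N_m(\theta)=\frac{(m+1)(P_m+mQ_m)}{2(1-\theta^2)} .$$

For $|\theta|\le\frac12$, these formulas and the inequality $b_m^2\le Q_m$ yield

$$\begin{gathered}|y_m'-N_m|\le Cm\theta^2,\qquad N_m\ge mG_m/2,\qquad m^2Q_m\le2N_m,\\ y_m^2\le4N_m,\qquad|mr_m-1|\le2N_m/m+K\theta^2 .\end{gathered}\tag{19}$$

Fix a smooth even function $\chi$ which is nonincreasing on $[0,\infty)$, equals 1 on $[0,\frac12]$ and vanishes on $[1,\infty)$. For $0<w\le\frac12$ put

$$\chi_w(\theta)=\chi(\theta/w),\qquad I_m(w)=\int_{-w}^wN_m\,d\theta,\qquad J_m(w)=\int y_m'\chi_w\,d\theta .$$

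Then, with a fixed constant $C_0$,

$$J_m(w)\ge I_m(w/2)-C_0mw^3,\tag{20}$$

$$J_m(w)-J_m(w/2)\ge mG_mw/4-C_0mw^3,\tag{21}$$

$$I_m(w/2)\le C(w^{-1}+mw^3).\tag{22}$$

Inequalities (20) and (21) follow directly from (19). For (22), put $Z=\int N_m\chi_w^2\,d\theta$. Integration by parts, (19) and the Cauchy–Schwarz inequality give

$$Z\le-2\int y_m\chi_w\chi_w'\,d\theta+Cmw^3\le C\sqrt{Z/w}+Cmw^3,$$

which implies (22).

Coherence enters through the following estimate.

LEMMA. *If $m$ is large and $m^{-2/5}\le w\le1/32$, then, with $I=I_m(8w)$,*

$$|J_m(w)-J_{m-1}(w)|\le\frac Cm\Big(w+\sqrt{wI}+\frac I{mw^2}\Big).$$

Proof. For a function $k$ on $L_m$ write $k^\pm=k(T_{m-1}\pm1)$. Then

$$\mathrm E_\theta k(T_m)=\mathrm E_\theta\Big[\frac{k^++k^-}2+\theta\,\frac{k^+-k^-}2\Big],\qquad\frac d{d\theta}\mathrm E_\theta k(T_m)=\frac m2\,\mathrm E_\theta(k^+-k^-).$$

Apply these formulas to $d_m$ and $d_m^2$, and take expectations in (7). We obtain

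$$m(b_{m-1}-b_m)=-\theta(\mathrm E_\theta d_m)'+\tfrac12(\mathrm E_\theta d_m^2)'+m\mathrm E_\theta(d\Delta^2).$$

The first two terms on the right add up to $\frac12r_m'+b_m$. Thus

$$y_m-y_{m-1}=\tfrac12r_m'+m\mathrm E_\theta(d\Delta^2),\tag{23}$$

and consequently

$$J_m(w)-J_{m-1}(w)=\frac12\int\Big(r_m-\frac1m\Big)\chi_w''\,d\theta-m\int\chi_w'\,\mathrm E_\theta(d\Delta^2)\,d\theta .$$

By (19), the first term is at most $(C/m)(w+I/(mw^2))$ in absolute value.

For the second term put

$$S(t)=\sum_{s\in L_{m-1},\,|s|\le2mw}|d|\Delta^2,\qquad V(t)=\sum_{s\in L_m,\,|s|\le5mw}g_m(t,s)^2 .$$

We have $\int_{-1}^1\mathrm P_\theta(T_{m-1}=s)\,d\theta=2/m$. Together with Hoeffding's inequality, this bounds the absolute value of the second term by

$$\frac Cw\int S\,dW+Cme^{-mw^2/2}.$$

The last summand is at most $Cw/m$, because $mw^2\ge m^{1/5}$.

For $|s|\le5mw$, the density (6) puts mass at least $\frac12$ on $[-8w,8w]$, by Chebyshev's inequality. Hence $\int_{-8w}^{8w}\mathrm P_\theta(T_m=s)\,d\theta\ge1/(m+1)$, and (19) gives

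$$\int V\,dW\le(m+1)\int_{-8w}^{8w}Q_m\,d\theta\le\frac{4I}m .\tag{24}$$

It remains to bound $S$ in terms of $V$, for fixed $t$. Let $\ell$ be an even integer with $2\le\ell\le mw$, and let $s\in L_m$, $|s|\le4mw$. Since $d_m$ is nondecreasing,

$$g_m(t,s)^2\le\frac{2\ell^2}{m^2}+\frac4\ell\sum_{s'\in L_m,\,|s'-s|\le\ell}g_m(t,s')^2 .\tag{25}$$

Indeed, $|g_m(t,s)|\le|g_m(t,s')|+\ell/m$ for all $s'\in[s,s+\ell]$ if $g_m(t,s)\ge0$, and for all $s'\in[s-\ell,s]$ otherwise.

Cover $[-2mw-1,2mw+1]$ by consecutive blocks of length $\ell$ with endpoints in $L_m\cap[-4mw,4mw]$. Within a block with endpoints $s_1<s_2$,

$$\sum\Delta^2\le\Big(\sum\Delta\Big)^2=\frac14\Big(\frac\ell m+g_m(t,s_2)-g_m(t,s_1)\Big)^2 .$$

Applying (25) and summing over the blocks, we get

$$\sum_{|s|\le2mw}\Delta^2\le C\Big(\frac{w\ell}m+\frac V\ell\Big).\tag{26}$$

Suppose first that $V\le mw^3$. Then (25), with $\ell$ comparable to $mw$, shows that $|d|\le\max|d^\pm|\le Cw$ in the sum defining $S$. In (26) we take $\ell$ comparable to $\max(2,\sqrt{mV/w})$, which does not exceed $mw$. If instead $V>mw^3$, we use $|d|\le1$ and take $\ell$ comparable to $mw$ in (26). In both cases

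$$\frac Sw\le C\Big(\frac wm+\sqrt{\frac{wV}m}+\frac V{mw^2}\Big).$$

Integrating and using (24) and Jensen's inequality, we obtain the Lemma. ∎

Proof of Theorem 5. Put $w_j=2^{-j}$, with $j$ large throughout. We apply the Lemma twice.

(i) We first show that, for each fixed $\lambda\ge1$,

$$I_m(\lambda m^{-3/10})=O(m^{1/10}).\tag{27}$$

Let $m_j=\lceil(2\lambda/w_j)^{10/3}\rceil$ and $m_j\le m\le m_{j+1}$. By (22), $I_m(8w_j)\le C/w_j$. The Lemma bounds the increments of $J_m(w_j)$ in this range by $C/m$, so

$$|J_m(w_j)-J_{m_j}(w_j)|\le C .$$

By (21) it follows that

$$J_{m_{j+1}}(w_{j+1})\le J_{m_j}(w_j)+Cw_j^{-1/3}.$$

Summing the geometric progression, we get $J_m(w_j)\le Cw_j^{-1/3}\le Cm^{1/10}$. Since $w_j/2\ge\lambda m^{-3/10}$, inequality (20) gives (27). By (19) and (27), $G_m=O(m^{-3/5})$.

(ii) Put $B=4(C_0+1)$ and

$$M_j=\{m\ge m_0:\ Bw_j^2\le G_m<4Bw_j^2\}.$$

By (i) there is a constant $C_1$ such that every $m\in M_j$ satisfies $m\le C_1w_j^{-10/3}$.

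Let $k_j=\lceil w_j^{-5/2}\rceil$ and $\alpha_j=J_{k_j}(w_j)$. For $k_j\le m\le C_1w_j^{-10/3}$, estimate (27) gives $I_m(8w_j)\le Cm^{1/10}$. In this range the Lemma yields

$$|J_m(w_j)-\alpha_j|\le C\sum_{i=k_j}^m\frac1i\big(w_j+w_j^{1/2}i^{1/20}+w_j^{-2}i^{-9/10}\big)\le Cw_j^{1/4}.$$

Use this for both $j$ and $j+1$. For a sufficiently large constant $C_2$, the numbers

$$\varepsilon_j=\alpha_j-\alpha_{j+1}+C_2w_j^{1/4}$$

then satisfy

$$\varepsilon_j\ge J_m(w_j)-J_m(w_{j+1})+w_j^{1/4}\qquad\big(k_{j+1}\le m\le C_1w_j^{-10/3}\big).\tag{28}$$

Take $m=k_{j+1}$ in (28). By (21), and since $k_{j+1}w_j^3=O(w_j^{1/2})$, we have $\varepsilon_j\ge k_{j+1}w_j^3>0$. If $m\in M_j$ and $m\ge k_{j+1}$, then (28), (21) and the choice of $B$ give $\varepsilon_j\ge mw_j^3$.

Hence every element of $M_j$ is at most $\varepsilon_jw_j^{-3}$. So $M_j$ has at most that many elements, and

$$\sum_{m\in M_j}G_m^{3/2}\le(4B)^{3/2}\varepsilon_j .$$

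By (20), $\alpha_j\ge-C_0k_jw_j^3$, so the numbers $\alpha_j$ are bounded below. Telescoping shows that $\sum\varepsilon_j<\infty$. Since $G_m\to0$, all but finitely many $m$ with $G_m>0$ belong to one of the sets $M_j$ considered. This proves the first assertion. The second follows from it and Theorem 4. ∎

**8.** If $W$ is a point mass, Theorems 2–5 apply to the binomial prediction and estimation problems of Hodges and Lehmann [7]. There they cover the Bayes rules of every fixed prior for $p$ not concentrated on $\{0,1\}$, with no smoothness assumption. For example, a single prior can give

$$\sup_p\mathrm E_p(\hat p_m-p)^2\le\frac1{4m}-\frac1{m^{5/3}(\log m)^\gamma}\qquad\text{for all large }m$$

if and only if $\gamma>2/3$. The minimax risk is $1/(4m)-(\frac12+o(1))m^{-3/2}$. For general $W$, the case $n=\infty$ is the estimation problem of Phadia [11]. For $n=1$ coherence costs nothing, since the constant $\frac12$ is minimax.

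We have not treated predictors whose value at $t$ depends on the sample through more than $T_m(t)$. In particular, the lower bounds are not claimed for arbitrary priors on the space of distribution functions. Nor have we found the best gain when $n\to\infty$ and $n/m\to0$.

The two-point distributions used for (8) are those of [11] and [12]. Condition (5) is the martingale property of predictive distributions studied by Berti, Pratelli and Rigo [2] and by Fong, Holmes and Walker [6]. It differs from the dynamic consistency of Lim and Park [10], which compares optimality before and after the data are seen.

The nearest earlier result known to us is due to Watanabe and Roos [14]. They show that a strong form of asymptotic minimaxity for cumulative logarithmic regret requires knowledge of the horizon. Levit [9] studied second-order minimaxity, and Bickel [3] the price of doing well at a point, without a constraint linking the sample sizes. Barron and Hengartner [1] studied superefficiency for cumulative information risk. We know of no earlier determination of the constants $\kappa_n$ or of the series criterion.

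Several tools have known sources. The bias formula behind (19) belongs to the differential inequality method of [8]. Equation (7) is a discrete form of the Burgers equation satisfied by the posterior mean of a Brownian drift (see [4]). The Gaussian analogue of (23), which has no remainder, follows by differentiating Verdú's formula for mismatched estimation [13].

**References**

[1] A. Barron and N. Hengartner, *Information theory and superefficiency*, Ann. Statist. 26 (1998), p. 1800-1825.

[2] P. Berti, L. Pratelli and P. Rigo, *Limit theorems for a class of identically distributed random variables*, Ann. Probab. 32 (2004), p. 2029-2052.

[3] P. J. Bickel, *Minimax estimation of the mean of a normal distribution subject to doing well at a point*, in: Recent Advances in Statistics, Academic Press, 1983, p. 511-528.

[4] E. Ekström, I. Karatzas and J. Vaicenavicius, *Bayesian sequential least-squares estimation for the drift of a Wiener process*, Stochastic Process. Appl. 145 (2022), p. 335-352.

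[5] T. S. Ferguson, *A Bayesian analysis of some nonparametric problems*, Ann. Statist. 1 (1973), p. 209-230.

[6] E. Fong, C. Holmes and S. G. Walker, *Martingale posterior distributions*, J. Roy. Statist. Soc. B 85 (2023), p. 1357-1391.

[7] J. L. Hodges and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist. 21 (1950), p. 182-197.

[8] J. L. Hodges and E. L. Lehmann, *Some applications of the Cramér-Rao inequality*, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951), p. 13-22.

[9] B. Ya. Levit, *On asymptotic minimax estimates of the second order*, Theory Probab. Appl. 25 (1980), p. 552-568.

[10] C. Lim and Y. Park, *Dynamically consistent statistical decisions*, arXiv:2607.10519 (2026).

[11] E. G. Phadia, *Minimax estimation of a cumulative distribution function*, Ann. Statist. 1 (1973), p. 1149-1157.

[12] S. Trybuła, *Minimax prediction of a sample distribution function*, Zastos. Mat. 16 (1978), p. 167-174.

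[13] S. Verdú, *Mismatched estimation and relative entropy*, IEEE Trans. Inform. Theory 56 (2010), p. 3712-3720.

[14] K. Watanabe and T. Roos, *Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies*, J. Mach. Learn. Res. 16 (2015), p. 2357-2375.

**SUMMARY**

The sample distribution function of $n$ future observations is predicted from $m$ past ones under integrated squared error. The predictors are required to be, at each point, nondecreasing functions of the observed count, and to be coherent as $m$ grows, as posterior means of a fixed prior are. For fixed $n\ge2$, the best maximum risk attainable for all large $m$ is $1/(4n)+(\kappa_n+o(1))/(4m)$, with $\kappa_n$ given by (15). A power prior attains it, and $\kappa_n$ exceeds the unrestricted minimax coefficient. If $m/n$ is bounded and $(c_m)$ is positive and nonincreasing, a maximum risk of at most $1/(4n)+(1-c_m)/(4m)$ is attainable for all large $m$ exactly when $\sum c_m^{3/2}<\infty$.
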